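# The Optimal Time of Cooperative Learning on Every Bandwidth-Limited Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group of $n$ agents must decide which of $m$ hypotheses best explains their private observations, over links that carry $B$ bits per round. We determine the minimax number of rounds on every connected undirected network and over all protocols, up to polylogarithmic factors in the time and in the optimality gap $\Delta$. These factors do not depend on the error probability $\rho$. The answer is the centralized time $\log(1/\rho)/(n\Delta^2)$ plus a communication term governed by short multiway flows between groups of agents. When the likelihood models are well specified, flows between just two groups determine the answer at fixed confidence, and communication can be cheaper by a factor $1/\Delta$. The optimal protocol is a knockout tournament in which each match polls its own nonuniform sample of agents. We derive closed formulas for rings, trees, tori, stars, expanders and complete graphs.

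## I. Introduction

Sensor and social networks often gather evidence faster than they can exchange it. In cooperative learning, each agent sees a private stream of signals, and the group seeks the hypothesis that fits all the streams best. Non-Bayesian rules solve this problem by alternating local Bayesian updates with the averaging of beliefs [1]–[3]. They send one number per hypothesis on each link in each round, which is prohibitive when the hypotheses are many.

Several remedies have been studied, including binary messages [4], partial beliefs [5], [6] and samples from beliefs [7]. Toghani and Uribe [8] built on compressed gossip [9] to allow any compression ratio $\omega$. They also allowed conflicting hypotheses, meaning that the best hypothesis for the group need not be best for each agent. Their rule learns in a time of order
$$\frac{\log(1/\rho)}{\Delta^2}+\frac{\sqrt{nm}}{\delta^4\omega^2\Delta},$$
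where $\delta$ is the spectral gap. They expected this bound to be loose and asked how far its dependence on the network can be reduced. Behind these works lies one question: *how fast can a given network learn with a given bandwidth?*

Existing limits cover parts of this question. Sharp statistical lower bounds are known when all messages are public [10], [11], and for related counting problems on a star [12], but they involve no general topology. Cut-set bounds for function computation [13], [14] apply to any network but are known to be tight only in special cases. Tyurin [15] found optimal times for stochastic optimization on general networks, with lower bounds for zero-respecting methods that transmit coordinates.

The closest result is due to Chattopadhyay, Langberg, Li and Rudra [16]. They determined the round complexity of set disjointness and related exact functions on every graph, by packing shallow Steiner trees and reducing to two-party problems. There, every terminal must be consulted on every coordinate. In learning, a protocol can choose whom to consult on each hypothesis, and the best choice depends on the graph. We will see that bottlenecks between two groups can then underestimate the communication time by a factor $1/\Delta$.

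Our contributions are as follows.

- We characterize the learning time under conflicting hypotheses, the setting of [8], for every network, bandwidth, number of hypotheses and confidence level. The lower bound holds for all protocols, whatever their compression, coding, interaction or memory.
- We give the corresponding characterization for well-specified models, which isolates the cost of conflict.
- We evaluate both on standard networks. The formulas also show how the best achievable error probability decays with time.

The main new step is a duality between sampling and bottlenecks. For any prices on the links, either an accurate sample of agents can be connected cheaply, or there are well-separated groups of agents that support a hard learning instance.

Section II states the model and the results. Sections III and IV prove the lower and upper bounds. Section V treats examples, and Section VI concludes. The lemmas are proved in the Appendix.

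**Notation:** We write $[n]=\{1,\dots,n\}$, and $\mathrm{Ber}(p)$ is the Bernoulli law. The positive constants $c,C$ depend only on $\alpha$ in Assumption 1 and may change between lines. We set
$$L=\ln\frac1\rho,\qquad \bar L=\ln\frac m\rho,\qquad \nu=\lfloor\log_2 n\rfloor+1,\qquad \Lambda=\ln\frac{|E|\,m}{\Delta},$$
where $E$ is the set of links. Throughout, $n,m\ge2$, $\Delta\le1/100$ and $\rho\le1/10$. Thus $\nu\le C\Lambda$ and $\bar L\le\Lambda L$.

## II. Problem Setup and Main Results

We first define the network, the learning task and the class of protocols. We then introduce the graph quantity that governs the answer, describe the algorithm and state the theorems.

**Communication Network Structure:** The agents are the vertices of a connected undirected graph $G=([n],E)$ of diameter $D$. In each round, each link carries $B\ge1$ bits in each direction. Parallel links are allowed, so unequal bandwidths are covered.

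**Social Learning Problem:** In round $t$, agent $i$ observes a signal $s_i^t$ drawn from an unknown law $f_i$ on a finite set. Signals are independent across agents and rounds. Agent $i$ knows only its own likelihoods $\ell_i(\cdot|\theta)$, for $\theta\in\Theta=\{\theta_1,\dots,\theta_m\}$. As in [3], [8], the target is the set $\Theta^\star$ of minimizers of
$$F(\theta)=\frac1n\sum_{i=1}^n D_{\rm KL}\big(f_i\,\|\,\ell_i(\cdot|\theta)\big).$$
Let $F^\star$ be the minimum. The instance is *well specified* if $F^\star=0$.

**Assumption 1.** (a) All likelihood values are at least a fixed $\alpha\in(0,1/4]$. (b) $F(\theta)\ge F^\star+\Delta$ for all $\theta\notin\Theta^\star$.

**Protocols:** A message may be any function of the sender's likelihoods, signals and received messages. As in [16], the agents know $G$ and the parameters, and they share a random seed. After $T$ rounds each agent outputs a hypothesis.

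Let $T^\star$ be the least $T$ for which some protocol puts all outputs in $\Theta^\star$ with probability at least $1-\rho$, on every instance satisfying Assumption 1. Define $T_0^\star$ in the same way for well-specified instances. A belief update rule with $B$-bit messages becomes a protocol when each agent outputs its most believed hypothesis.

**Bottlenecks:** For disjoint sets of agents $\mathcal S=(S_1,\dots,S_k)$, let $\mathrm{flow}_h(\mathcal S)$ be the largest total fractional flow on paths that have at most $h$ links and join two different sets. Each link has capacity one.

We call $\mathcal S$ a *family* if $k\ge2$ and the sets have equal size. Its *mass* is $\mu=k|S_1|/n$. For integers $h\ge D$ and for $0<\eta\le1/4$, define the following minima over families:
$$\Gamma(h,\eta)=\min_{\mu\ge\eta}\ \frac{\mathrm{flow}_h(\mathcal S)}{\min\{k,\ L\mu^2/\eta^2\}},\qquad \Gamma_0(h,\eta)=\min_{k=2,\ \mu\ge\eta}\mathrm{flow}_h(\mathcal S).\tag{1}$$
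The denominator is roughly the number of groups that must be polled to estimate their contribution to $F(\theta)$ within $\eta$, with confidence $1-\rho$. Note that $1/n\le\Gamma\le\Gamma_0\le|E|$. The communication times are
$$\tau(\eta)=\min_{h\ge D}\Big\{h+\frac{m}{B\,\Gamma(h,\eta)}\Big\},\qquad \tau_0(\eta)=\min_{h\ge D}\Big\{h+\frac{m}{B\,\Gamma_0(h,\eta)}\Big\}.\tag{2}$$
Both are nonincreasing in $\eta$, and both minima are attained at some $h\le n$.

**Main Algorithm:** The hypotheses play a knockout tournament. A *plan*, drawn from the shared seed, assigns to each match a set $A$ of polled agents, integer weights $r_i$, and a rooted tree in $G$ containing $A$. Each match except the final also has a *port*, an agent lying both in its tree and in the tree of the winner's next match. Section IV constructs the plan.

> **Algorithm 1: Tournament of polls**
>
> 1. Each agent observes $t_0$ signals and computes $y_i(\theta)=\frac1{t_0}\sum_{t\le t_0}\ln\ell_i(s_i^t|\theta)$. It rounds this to the nearest multiple $\hat y_i(\theta)$ of $\Delta/(8n)$.
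> 2. At each level of the tournament, all matches do the following in parallel:
>    - The ports pass the contestants $\theta,\theta'$ up to the root. At the first level the contestants are known in advance.
>    - The root sends the pair down the tree.
>    - The sum $\sum_{i\in A}r_i(\hat y_i(\theta)-\hat y_i(\theta'))$ is accumulated up the tree.
>    - The root sends the winner down: $\theta$ if the sum is positive, and $\theta'$ otherwise.
> 3. The winner of the final is sent to all agents.

**Theorem 1 (Conflicting Hypotheses).** *For every $G,B,m,\Delta,\rho$,*
$$c\Big(\frac{L}{n\Delta^2}+\frac{\tau(25\Delta)}{\ln 2m}\Big)\ \le\ T^\star\ \le\ C\Big(\frac{\bar L}{n\Delta^2}+\Lambda^6\,\tau(c\Delta/\nu^3)\Big).$$
*In the upper bound, $\Lambda^6\tau(c\Delta/\nu^3)$ may be replaced by $L\Lambda^9\tau(c\Delta)$.*

**Theorem 2 (Well-Specified Models).** *For every $G,B,m,\Delta,\rho$,*
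$$c\Big(\frac{L}{n\Delta}+\tau_0(25\Delta)\Big)\ \le\ T_0^\star\ \le\ C\Big(\frac{\bar L}{n\Delta}+L\Lambda^6\,\tau_0(c\Delta)\Big).$$

**Interpretation:** The statistical and communication costs add, and the statistical cost is that of a fusion center. Pipelining all scores up one spanning tree takes $O(\Lambda(D+m/B))$ rounds on any graph. The theorems show when this is optimal and how much can be gained when it is not.

The two sides of each theorem evaluate the communication time at different gaps. This matters only when the network has a bottleneck whose mass is close to $\Delta$. In Section V it costs a polylogarithmic factor at every $\Delta$.

The same is true on average for any simple graph. Indeed, $\ln\tau$ is monotone and varies by at most $\ln(n|E|)\le3\ln n$ in total. Integrating over $\ln\Delta$ for $\Delta\in[1/(100n),1/100]$ shows that the geometric mean of $\tau(c\Delta/\nu^3)/\tau(25\Delta)$ is polylogarithmic in $n$.

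**Remark 1 (Unknown gap).** Run Algorithm 1 successively with parameters $(2^{-j},2^{-j}\rho)$ for $j=7,8,\dots$. With probability at least $1-\rho$, all runs with $2^{-j}\le\Delta$ are correct. By the Borel–Cantelli lemma, the decisions are almost surely correct from some time on.

## III. Lower Bound Analysis

We turn a fast network protocol into a short *blackboard* protocol, in which $k$ players post bits that all of them can read. Call an agent *blank* if $f_i$ and all its likelihoods equal $\mathrm{Ber}(1/2)$. The first lemma is a $k$-party form of the moving-cut simulations in [16], [17].

**Lemma 1 (Simulation).** *Fix a $T$-round protocol and a family $\mathcal S$, and let $h=2T$. Suppose that all agents outside $\mathcal S$ are blank and that player $j$ knows $(f_i,\ell_i)$ for $i\in S_j$. Using a shared seed and a fixed speaking order, the players can post at most*
$$N=2Bh\cdot\mathrm{flow}_h(\mathcal S)$$
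*bits, after which player 1 knows the outputs of the agents in $S_1$.*

The second lemma concerns the hide-and-seek problem of [10], [11]. We include a short proof because we need the dependence on the error probability.

**Lemma 2 (Hidden column).** *Let $0<\varepsilon\le1/2$ and let $\theta$ be uniform on $[m]$. Given $\theta$, let $X\in\{\pm1\}^{k\times m}$ have independent entries, with mean $\varepsilon$ in column $\theta$ and mean zero elsewhere. Player $j$ holds row $j$. If an $N$-bit blackboard protocol announces $\theta$ with error probability at most $\beta<1/4$, then*
$$N\ge\frac{m}{3\varepsilon^2}\ln\frac1{4\beta}.$$

We also use the unique disjointness theorem [18], [19]. It concerns two parties holding sets $x,y\subseteq[m]$ with $|x\cap y|\le1$. To decide whether the sets meet with error at most $1/10$, they must exchange $\Omega(m)$ bits, even with shared randomness.

**Proof of the lower bounds in Theorems 1 and 2.** Consider a successful $T$-round protocol.

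*Step 1: Sampling.* Suppose two admissible instances have the same likelihoods and disjoint optimal sets, and the KL divergence between their signal laws is at most $d$ at each agent. The Bretagnolle–Huber inequality gives $2\rho\ge\frac12e^{-nTd}$, so $T\ge cL/(nd)$.

For Theorem 1, let $\ell_i(\cdot|\theta_1)=\mathrm{Ber}(3/4)$, let all other likelihoods be $\mathrm{Ber}(1/4)$, and let $f_i=\mathrm{Ber}(1/2\pm\Delta)$. The gap is $2\Delta\ln3$, and $d\le17\Delta^2$.

For Theorem 2, let $\theta_1$ and $\theta_2$ have likelihoods $\mathrm{Ber}(1/2)$ and $\mathrm{Ber}(1/2+\sqrt\Delta)$, and let the others have $\mathrm{Ber}(1/4)$. Let either $\theta_1$ or $\theta_2$ be true. The gap is at least $2\Delta$ by Pinsker's inequality, and $d\le5\Delta$.

*Step 2: Distance.* Say that an agent *holds* $x\subseteq\Theta$ if $f_i=\mathrm{Ber}(1/2)$ and its likelihoods are $\mathrm{Ber}(1/2)$ on $x$ and $\mathrm{Ber}(1/4)$ off $x$. Its divergence is zero on $x$ and exceeds $1/7$ off $x$.

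If $2T<D$, there are two disjoint balls of radius $T$, and one contains at most $n/2$ agents. Make that ball blank. Let all other agents hold $\{\theta_1\}$, or let them all hold $\{\theta_2\}$. Both instances are well specified, with gap at least $1/14$. The output of the center of the ball has the same law in both, which contradicts success. Hence $h:=2T\ge D$.

*Step 3: Two parties.* Fix a family of mass $\mu\ge25\Delta$, and let $N$ be as in Lemma 1. Alice plays the first $\lceil k/2\rceil$ players and makes their agents hold $x$. Bob plays the others and makes their agents hold $y$.

If $|x\cap y|=1$, the instance is well specified with gap at least $\mu/21\ge\Delta$, and the common element is its only optimum. Alice sends her simulated output to Bob, and they check whether it lies in both sets. This solves unique disjointness with $N+O(\log m)$ bits. Since $h\ge D$ gives $N\ge1$, we obtain for all $m$ that
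$$N\ge cm.\tag{3}$$
Taking the family that attains $\Gamma_0(h,25\Delta)$ gives $m/(B\Gamma_0)\le Ch$. Thus $\tau_0(25\Delta)\le CT$. With Step 1, this proves the lower bound of Theorem 2.

*Step 4: Many parties.* Now suppose that the protocol succeeds on all instances. We claim that
$$N\ge\frac{c\,m}{\ln2m}\min\{k,\ L\mu^2/\Delta^2\}.\tag{4}$$
If $k<256\ln(10m)$, this follows from (3). Otherwise, set
$$L'=\min\{L,\ k/256\},\qquad\varepsilon^2=\max\Big\{\frac{64\Delta^2}{\mu^2},\ \frac{32(L'+\ln m)}k\Big\}.$$
Then $L'\ge\ln10$ and $\varepsilon\le1/2$.

Draw $\theta$ and $X$ as in Lemma 2. For $i\in S_j$, let $f_i=\mathrm{Ber}(3/4)$ and $\ell_i(\cdot|\theta')=\mathrm{Ber}(1/2+X_{j\theta'}/4)$. Writing $\bar X_{\theta'}$ for a column average, we have
$$F(\theta')=\frac{\mu\ln3}4\,(1-\bar X_{\theta'}).$$
By Hoeffding's inequality, except with probability $me^{-k\varepsilon^2/32}\le e^{-L'}$, we have $\bar X_\theta\ge3\varepsilon/4$ and all other averages are at most $\varepsilon/4$. In that case $\theta$ is the only optimum, and the gap is at least $\mu\varepsilon/8\ge\Delta$.

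Player 1 can therefore announce $\theta$ with error at most $2e^{-L'}\le1/5$. Lemma 2 gives
$$N+\lceil\log_2m\rceil\ \ge\ \frac{m(L'-\ln8)}{3\varepsilon^2}\ \ge\ \frac{m}{33}\min\Big\{\frac{L'\mu^2}{64\Delta^2},\ \frac{kL'}{32(L'+\ln m)}\Big\}.$$
The left side is at most $CN$ by (3). Since $\mu\ge\Delta$ and $L'\ge1$, claim (4) follows.

Apply (4) to the family that attains $\Gamma(h,25\Delta)$. This gives $m/(B\Gamma)\le Ch\ln2m$, and so $\tau(25\Delta)\le CT\ln2m$. With Step 1, the lower bound of Theorem 1 follows. ∎

## IV. Upper Bound Analysis

We now show that the bottlenecks in (1) are the only obstacles. Fix $D\le h\le n$. Give each link a price $w_e>0$, and let $W=\sum_ew_e$. The price of a subgraph is the sum of the prices of its links.

For $R>0$, let $d_R$ be the shortest-path metric with link lengths $w_e/R+1/h$. Call a collection of sets *$R$-separated* if their mutual $d_R$-distances exceed $4$.

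**Lemma 3 (Separation limits flow).** *Let $S_1,\dots,S_k$ be $R$-separated, with $k\ge2$. Then:*

*(a) $\mathrm{flow}_h(S_1,\dots,S_k)\le W/R$.*

*(b) Some two of the sets satisfy $\mathrm{flow}_h(S_j,S_{j'})\le2W/(kR)$.*

The next lemma bounds the cost of connecting any sample by the number of separated clusters that it meets. It uses ball-growing decompositions [20], and it merges in logarithmically many phases to keep trees shallow, as in [21].

**Lemma 4 (Clusters at all scales).** *Let $0<\eta\le1/4$ and $U=2W/\Gamma_0(h,\eta)$. There are a root $o$, a core $V_0\subseteq[n]$ with $|V_0|\ge(1-\eta)n$, and at most $\nu^3$ batches, with the following properties.*

*(a) A batch $\mathcal C$ has a scale $R_{\mathcal C}\le U$ and consists of $R_{\mathcal C}$-separated subsets of $V_0$, called clusters. Their sizes are within a factor two of each other. Every agent of $V_0$ lies in some cluster.*

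*(b) For all $A,P\subseteq V_0$, some tree rooted at $o$ contains $A\cup P$, has depth at most $H=12\nu^2h$, and has price at most*
$$16\nu\Big((1+|P|)\,U+\sum_{\mathcal C}R_{\mathcal C}\,N_{\mathcal C}(A)\Big),$$
*where $N_{\mathcal C}(A)$ is the number of clusters of $\mathcal C$ that meet $A$.*

The following lemma is the duality announced in Section I. It assigns each batch a sampling rate that its flow can pay for, and it samples each agent at the lowest rate among its batches.

**Lemma 5 (Cheap and accurate polls).** *Let $0<\gamma\le1$. For all prices and for each of the three values*
$$\kappa_1=\frac{C\nu^4\Lambda}{\Gamma(h,\gamma\Delta/\nu^3)},\qquad\kappa_2=\frac{C\nu^7\Lambda L}{\Gamma(h,\gamma\Delta)},\qquad\kappa_3=\frac{C\nu^4\Lambda L}{\Gamma_0(h,\gamma\Delta)}$$
*of $\kappa$, there are sets $V_1\subseteq V_0\subseteq[n]$ and integers $r_i\in[1,n]$, $i\in V_1$, such that*
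$$|V_1|\ge(1-3\gamma\Delta)n,\qquad\frac{r_i-1}n\le\frac{\gamma\Delta}{\bar L}.\tag{5}$$
*For $\kappa_1$ and $\kappa_2$ we also have*
$$\frac1{n^2}\sum_{i\in V_1}(r_i-1)\le\frac{\gamma^2\Delta^2}{\bar L}.\tag{6}$$
*Let $A$ contain each $i\in V_1$ independently with probability $1/r_i$. Then, for every $P\subseteq V_0$ with $|P|\le3\log_2(8m)$, the set $A\cup P$ lies in a rooted tree of depth at most $H$ whose expected price is at most $\kappa W$.*

**Proof of the upper bounds in Theorems 1 and 2.** We use $\kappa_1$ or $\kappa_2$ for Theorem 1, and $\kappa_3$ for Theorem 2. The constant $\gamma$ will be small in terms of $\alpha$. By listing $\theta_1$ several times, we may assume that $m$ is a power of two.

*Step 1: Drawing a plan.* For each match except the final, draw $\log_2(8m)$ independent uniform agents as candidate ports. We then spread the trees over the network by exponential pricing [22] and schedule them by random delays [23].

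Treat each level separately, taking its matches in a fixed order. For the current match $g$:

1. Set $w_e=2^{u_e}$, where $u_e$ counts the earlier trees of this level that use $e$.
2. Apply Lemma 5, and draw $A$ with fresh randomness.
3. Let $P$ consist of those candidates of $g$, and of the two matches feeding $g$, that lie in $V_0$. Build the tree for $A\cup P$.
4. Draw an independent uniform delay $\sigma_g\in[H]$.

In a downward sweep, a link at depth $t$ in the tree of $g$ is used in stage $\sigma_g+t\le2H$. An upward sweep runs the stages in reverse.

*Step 2: Most plans are good.* Let $g$ feed $g'$. The core of a match depends only on earlier trees of its own level. The candidates of $g$ are used only by $g$ and $g'$, so they are independent of both cores. By (5), each candidate lies in both cores with probability at least $1/2$. Hence all matches except the final have a port, except with probability $1/8$.

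Let level $j$ have $m_j=m/2^j$ matches. Adding a tree raises $W$ by the price of that tree. Conditionally on the candidates and the past, $W$ therefore grows in expectation by a factor at most $1+\kappa$. It starts at $|E|$. By Markov's inequality and a union bound, except with probability $1/8$, every link lies in at most
$$Q_j=2\kappa m_j+\log_2(8m|E|)$$
trees of level $j$, for all $j$.

Given such trees, the number that use a given link in a given stage is a sum of independent indicators with mean at most $Q_j/H$. Such a sum exceeds $x$ with probability at most $2^{-x}$ when $x$ is at least six times its mean. So, except with probability $1/8$, all these numbers are at most
$$M_j=6Q_j/H+\log_2(16m|E|H).$$

Call a plan *good* if none of the three exceptions occurs. This has probability at least $1/2$. Algorithm 1 uses a plan conditioned on being good.

*Step 3: Running time.* Each word that is sent holds hypothesis names or a partial sum, and has $O(\Lambda)$ bits. A sweep at level $j$ thus takes at most
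$$2H\lceil C\Lambda M_j/B\rceil\le C\big(H\Lambda^2+\Lambda\kappa m_j/B\big)$$
rounds. There are four sweeps per level, and the last broadcast takes $O(\Lambda D)$ rounds. The total time is at most
$$t_0+C\big(\Lambda^5h+\Lambda\kappa m/B\big).\tag{7}$$
Take $t_0=\lceil C\bar L/(n\Delta^2)\rceil$ for Theorem 1 and $t_0=\lceil C\bar L/(n\Delta)\rceil$ for Theorem 2. With the minimizing $h$ from (2), expression (7) gives the three stated bounds.

*Step 4: Correctness.* Consider first the unconditioned plan. Fix a match and condition on its $V_1$ and $(r_i)$. Fix $\theta\in\Theta^\star$ and $\theta'\notin\Theta^\star$, and put
$$a=\ln\frac1\alpha,\qquad z_i=y_i(\theta)-y_i(\theta'),\qquad e_i=\mathbb Ez_i,\qquad\bar e=\frac1n\sum_{i\in V_1}e_i.$$
We have $|z_i|\le a$, and the average of $e_i$ over all agents is $F(\theta')-F(\theta)\ge\Delta$. By (5), $\bar e\ge\Delta-3a\gamma\Delta\ge\Delta/2$.

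Let $\xi_i$ indicate that $i\in A$. Then
$$Z:=\frac1n\sum_{i\in A}r_iz_i=\bar e+\underbrace{\frac1n\sum_{i\in V_1}(r_i\xi_i-1)z_i}_{E_1}+\underbrace{\frac1n\sum_{i\in V_1}(z_i-e_i)}_{E_2}.$$
The sum $E_1$ has independent centered terms, each bounded by $a\gamma\Delta/\bar L$. Its variance is $n^{-2}\sum_i(r_i-1)\mathbb Ez_i^2$. The sum $E_2$ splits into one independent centered term per signal, each bounded by $2a/(nt_0)$.

In the setting of Theorem 1, (6) gives
$$\operatorname{Var}E_1\le\frac{a^2\gamma^2\Delta^2}{\bar L},\qquad\operatorname{Var}E_2\le\frac{a^2}{nt_0}.$$

In the setting of Theorem 2, we have $\ell_i(\cdot|\theta)=f_i$. The log-likelihood ratio $Y_i$ of one signal therefore satisfies $\mathbb E\exp(-Y_i)=1$. Since $\exp(-y)-1+y\ge y^2/(2+a)$ for $y\le a$, it follows that $\mathbb Ez_i^2\le\mathbb EY_i^2\le(2+a)e_i$. Using (5), we get
$$\operatorname{Var}E_1\le\frac{(2+a)\gamma\Delta\,\bar e}{\bar L},\qquad\operatorname{Var}E_2\le\frac{(2+a)\bar e}{nt_0}.$$

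Bernstein's inequality applies to a sum of independent centered terms with bound $b$ and total variance $v$. It says that the sum falls below $-x$ with probability at most $\exp(-\min\{x^2/(4v),\,x/(2b)\})$. Take $x=\bar e/4\ge\Delta/8$. In both settings, for small $\gamma$ and a large constant in $t_0$, each of $E_1,E_2$ falls below $-x$ with probability at most $\exp(-4\bar L)$.

If neither does, then $Z\ge\Delta/4$. Rounding changes $Z$ by at most $\Delta/8$, because $\sum_ir_i\le n^2$. So $\theta$ would beat $\theta'$ in this match.

A union bound over all matches and pairs gives failure probability at most $2m^3(\rho/m)^4\le\rho/2$. Conditioning on a good plan at most doubles it. When there is no failure, no optimal hypothesis loses to a nonoptimal one, so the champion lies in $\Theta^\star$. ∎

## V. Network Examples

For common topologies the communication time has a closed form. Define
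$$s=\max\{1,\ n\Delta^2/L\}\ \text{ for Theorem 1},\qquad s=\max\{1,\ n\Delta\}\ \text{ for Theorem 2}.$$
In this section, constants may depend on the class of networks, and $\Delta$ is below a small constant. The torus has a side length that is a power of two. An expander has all nontrivial random-walk eigenvalues bounded away from $1$ in absolute value.

**Proposition 1.** *For the networks in Table I, every value of $\tau$ or $\tau_0$ appearing in Theorems 1 and 2 equals the last column up to a factor polylogarithmic in $n$.*

**Table I.** Communication time $D+m/(B\varphi(s))$, up to logarithmic factors.

| Network | $\varphi(x)$ | Communication time |
|---|---|---|
| Path, ring, bounded-degree tree | $1$ | $D+m/B$ |
| $\sqrt n\times\sqrt n$ torus | $\sqrt x$ | $\sqrt n+m/(B\sqrt s)$ |
| Star | $x$ | $1+m/(Bs)$ |
| $d$-regular expander | $dx$ | $1+m/(Bds)$ |
| Complete graph | $nx$ | $1+m/(Bns)$ |

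The proof is in Appendix F. The comparisons below omit logarithmic factors.

**Topology:** With $\omega\approx B/m$, the communication term of [8] on a ring is $n^{17/2}m^{5/2}/(B^2\Delta)$. The optimum is $n+m/B$. The spectral gap does not determine the optimum. A torus and a balanced binary tree both have $\Theta(n)$ links and $\delta=\Theta(1/n)$, yet their terms in $m$ differ by a factor $\sqrt s$.

**Network Size and Conflict:** Consider a bounded-degree expander with fixed $\rho$ and $n\Delta^2\ge1$. The term in $m$ is $m/(Bn\Delta^2)$, so a large network can learn before any link has carried one bit per hypothesis. For well-specified models the term is $m/(Bn\Delta)$. Conflict thus costs a factor $1/\Delta$.

**Error Probability:** Theorem 1 can be inverted to give the best value of $\log(1/\rho)$ after $T$ rounds. Assume that $T$ is well above $D$ and that the resulting value exceeds one.

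On a $d$-regular expander, for $T$ well below $m/(dB)$, it is
$$\frac{dB}{m}\cdot n\Delta^2T.$$
This is the centralized value multiplied by each agent's compression ratio. Once $T$ is well above $m/(dB)$, it jumps to the full centralized value $n\Delta^2T$. On the torus it grows quadratically, as $n\Delta^2(BT/m)^2$, until a similar jump at $T\approx m/B$. On a ring, no protocol reaches error $1/10$ before order $m/B$ rounds.

## VI. Conclusions and Future Work

The minimax time of cooperative learning is the centralized sampling time plus the time needed to overcome the worst bottleneck in the network. The bottleneck involves many groups of agents when hypotheses conflict, and two groups when the models are well specified.

The characterization loses polylogarithmic factors, which we have not optimized. Theorem 2 also loses a factor $\log(1/\rho)$ in its communication term. Unlike the rule of [8], Algorithm 1 needs the graph and a shared seed, and it returns a decision rather than a belief vector. It remains open whether a purely local rule can attain (2), and what replaces (2) on directed or time-varying networks.

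## Appendix

### A. Proof of Lemma 1

By linear programming duality, there are numbers $x_e\ge0$ with sum $\mathrm{flow}_h(\mathcal S)$ such that every path of at most $h$ links between different sets has $x$-length at least one. Give link $e$ the length $\lambda_e=1+\lfloor hx_e\rfloor$, and let $d$ be the resulting distance. Different sets are at distance greater than $h$. For paths with at most $h$ links this follows from $\lambda_e>hx_e$, and for longer paths from $\lambda_e\ge1$.

Say that player $j$ *owns* agent $v$ at time $t\le T$ if $d(v,S_j)\le t$. An agent has at most one owner, since $2T=h$. An agent without an owner is *public*.

The players generate all signals from the seed. They maintain the following invariant: after round $t$, everyone knows the states of the public agents, and each owner knows the states of its agents. This holds at $t=0$.

In round $t+1$, player $j$ posts the message from $u$ to $v$ exactly when it owns $u$ at time $t$ and does not own $v$ at time $t+1$. Every other message either has a public sender or is already known to the owner of its recipient. Ownership is never lost, so the invariant is preserved.

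A message from $u$ to $v$ on link $e$ is posted only if
$$d(u,S_j)\le t\le d(v,S_j)-2.$$
At most $\lambda_e-1\le hx_e$ integers $t$ satisfy this. Summing over links and both directions gives at most $2Bh\sum_ex_e$ bits. ∎

### B. Proof of Lemma 2

Fix the seed so that the error is still at most $\beta$. Let $\Pi$ be the transcript. Let $P_\theta$ be its law given $\theta$, and let $P_0$ be its law when all entries of $X$ are unbiased. Put $b_{j\theta}=\mathbb E_0[X_{j\theta}\mid\Pi]$, so that $\mathbb E_0b_{j\theta}=0$.

By Pinsker's inequality and the independence of the entries,
$$\tfrac12\sum_{j,\theta}\mathbb E_0b_{j\theta}^2\le\sum_{j,\theta}I_0(X_{j\theta};\Pi)\le I_0(X;\Pi)\le N\ln2.$$

The inputs that produce a given transcript form a product set over the players. The rows are therefore independent given $\Pi$, and
$$\frac{P_\theta(\Pi)}{P_0(\Pi)}=\mathbb E_0\Big[\prod_j(1+\varepsilon X_{j\theta})\,\Big|\,\Pi\Big]=\prod_j(1+\varepsilon b_{j\theta}).$$
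Since $-\ln(1+y)\le-y+y^2$ for $|y|\le1/2$,
$$\frac1m\sum_\theta D_{\rm KL}(P_0\|P_\theta)\le\frac{\varepsilon^2}m\sum_{j,\theta}\mathbb E_0b_{j\theta}^2\le\frac{2\ln2\cdot\varepsilon^2N}m.$$

The left side is the divergence between two laws of $(\theta,\Pi)$. Under the first, $\theta$ and $\Pi$ are independent, so the announcement is wrong with probability $1-1/m\ge1/2$. Under the second, it is wrong with probability at most $\beta$. By data processing, the left side is at least
$$D_{\rm KL}\big(\mathrm{Ber}(1/2)\,\|\,\mathrm{Ber}(\beta)\big)\ge\tfrac12\ln\frac1{4\beta}.$$
The claim follows because $4\ln2<3$. ∎

### C. Proof of Lemma 3

(a) A path with at most $h$ links between different sets has price greater than $R$. Charge each flow path its price times its flow. By the capacity constraints, the total charge is at most $W$.

(b) The closed $d_R$-neighborhoods of radius $2$ of the sets are disjoint. So, for some $j$, the links touching the neighborhood of $S_j$ have total price at most $2W/k$.

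Take a path with at most $h$ links from $S_j$ to another set. Its initial segment, up to the first vertex outside the neighborhood, uses only those links and has length greater than $2$. The segment therefore has price greater than $R$. Now charge as in (a), counting only those links. ∎

### D. Proof of Lemma 4

*Decomposition.* Consider any set of at most $n$ points in a metric space. In one pass, pick an available point. Take the least integer $t\ge0$ such that its ball of radius $4t+4$ has at most twice as many available points as its ball of radius $4t$. Then $t\le\nu-1$. Make the available points of the inner ball a cluster, postpone the other available points of the outer ball, and repeat.

One pass clusters at least half of the points. Its clusters have radius at most $4\nu-4$ and mutual distances greater than $4$. Repeating on the postponed points clusters everything within $\nu$ passes.

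*Core.* No two sets of at least $\eta n/2$ agents each are $U$-separated. Otherwise we could shrink them to equal size, and Lemma 3(a) would give $\Gamma_0\le W/U=\Gamma_0/2$.

Run one pass on $[n]$ with the metric $d_U$. Suppose that all its clusters have fewer than $\eta n/2$ agents. Then some union of them has between $\eta n/2$ and $\eta n$ agents. The remaining clusters hold at least $n/2-\eta n\ge\eta n/2$ agents, a contradiction.

So some cluster has at least $\eta n/2$ agents, and fewer than $\eta n/2$ agents are farther than $4$ from it. Let $o$ be its center, and let $V_0$ be the $d_U$-ball of radius $4\nu$ around $o$.

*Batches.* For $j=1,\dots,\nu$, decompose $V_0$ under $d_{R_j}$, where $R_j=2^{j-\nu}U$. A batch consists of the clusters with the same scale, the same pass and the same value of $\lfloor\log_2(\text{size})\rfloor$. There are at most $\nu^3$ batches, and (a) holds.

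*Trees.* If $d_R(u,v)\le x$, some path from $u$ to $v$ has at most $xh$ links and price at most $xR$.

Let $A_0=A$. Form $A_j\subseteq A_{j-1}$ by keeping one representative from each scale-$R_j$ cluster that meets $A_{j-1}$. Join each agent of $A_{j-1}$ to its representative by a path with at most $8\nu h$ links and price at most $8\nu R_j$. Finally, join each agent of $A_\nu\cup P$ to $o$, using at most $4\nu h$ links and price at most $4\nu U$.

A breadth-first tree of the union of these paths has depth at most $8\nu^2h+4\nu h\le H$. Since $|A_0|R_1\le2U$ and $R_{j+1}=2R_j$, its price is at most
$$16\nu\Big((1+|P|)U+\sum_{j=1}^\nu|A_j|R_j\Big).$$
The number $|A_j|$ is at most the number of scale-$R_j$ clusters that meet $A$. This proves (b). ∎

### E. Proof of Lemma 5

In each case we apply Lemma 4, choose rates $K_i\ge1$, and set $r_i=\max\{1,\lfloor n/K_i\rfloor\}$. Then
$$\frac1{r_i}\le\frac{2K_i}n,\qquad\frac{r_i-1}n\le\frac1{K_i}.\tag{8}$$
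Write $\Gamma,\Gamma_0$ for their values at $(h,\eta)$. The term $16\nu(1+|P|)U$ in Lemma 4(b) is at most $C\nu\Lambda W/\Gamma_0$, which is within all three budgets. It remains to bound $R_{\mathcal C}\,\mathbb EN_{\mathcal C}(A)$ for each batch and multiply by $16\nu^4$.

Let $k_{\mathcal C}$ be the number of clusters of $\mathcal C$, and let $\mu_{\mathcal C}$ be the fraction of all agents that they contain. Call $\mathcal C$ *light* if $\mu_{\mathcal C}<2\eta$, and *heavy* otherwise.

*The value $\kappa_1$.* Let $\eta=\gamma\Delta/\nu^3$. Let $V_1$ consist of the core agents that lie in no light batch. This omits at most $(1+2\nu^3)\eta n\le3\gamma\Delta n$ agents. Set
$$K_{\mathcal C}=\frac{\bar L\mu_{\mathcal C}}{\eta^2},\qquad K_i=\min_{\mathcal C\ni i}K_{\mathcal C}.$$
Then $K_i\ge\bar L/\eta$ on $V_1$, which gives (5). Moreover,
$$\frac1{n^2}\sum_{i\in V_1}(r_i-1)\le\frac1n\sum_{i\in V_1}\frac1{K_i}\le\sum_{\mathcal C}\frac{\mu_{\mathcal C}}{K_{\mathcal C}}\le\frac{\nu^3\eta^2}{\bar L},$$
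which gives (6).

The sample meets no light batch. A batch with one cluster contributes at most $U\le2W/\Gamma$.

For a heavy batch with $k_{\mathcal C}\ge2$, shrink all clusters to the size of the smallest. This gives a family $\mathcal S$ of mass $\mu\ge\mu_{\mathcal C}/2\ge\eta$. By (8), definition (1) and Lemma 3(a),
$$\mathbb EN_{\mathcal C}(A)\le\min\Big\{k_{\mathcal C},\frac{2\bar L\mu_{\mathcal C}^2}{\eta^2}\Big\}\le8\Lambda\min\Big\{k_{\mathcal C},\frac{L\mu^2}{\eta^2}\Big\}\le\frac{8\Lambda\,\mathrm{flow}_h(\mathcal S)}\Gamma\le\frac{8\Lambda W}{R_{\mathcal C}\Gamma}.\tag{9}$$
This gives $\kappa_1$.

*The value $\kappa_2$.* Let $\eta=\gamma\Delta$ and $V_1=V_0$. Set $K_{\mathcal C}=\nu^3\bar L\max\{\mu_{\mathcal C},\eta\}/\eta^2$, and define $K_i$ as before. The same computations give (5) and (6).

For heavy batches, the preceding bounds grow by at most a factor $\nu^3$. A light batch has $\mathbb EN_{\mathcal C}(A)\le2\mu_{\mathcal C}K_{\mathcal C}\le8\nu^3\bar L$ and $R_{\mathcal C}\le2W/\Gamma$. This gives $\kappa_2$.

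*The value $\kappa_3$.* Let $\eta=\gamma\Delta$, $V_1=V_0$ and $K_i=\bar L/\eta$, so that (5) holds. Give a cluster of $x$ agents the value $\min\{1,x/(\eta n)\}$, and let $y$ be the total value of the batch. By (8), $\mathbb EN_{\mathcal C}(A)\le2\bar Ly$.

If $y<4$, then $R_{\mathcal C}\,y\le4U=8W/\Gamma_0$. Otherwise, greedily merge the clusters into groups of value in $[1,2)$, leaving over a value below $1$. This forms $k\ge\max\{2,y/4\}$ groups. They are $R_{\mathcal C}$-separated, and each has at least $\eta n$ agents.

Apply Lemma 3(b) and shrink the two resulting groups to equal size. This gives $\Gamma_0\le2W/(kR_{\mathcal C})$, so again $R_{\mathcal C}\,y\le8W/\Gamma_0$. The value $\kappa_3$ follows. ∎

### F. Proof of Proposition 1

We may assume that $n$ exceeds a constant. Each $\varphi$ in Table I is nondecreasing, and $\varphi(x)/x$ is nonincreasing. We use two properties.

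(i) For some $h_0=O(D\log n)$ with $h_0\ge D$, every family of $k$ sets of size $x$ has $\mathrm{flow}_{h_0}\ge ck\varphi(x)/\log n$.

(ii) For integers $1\le x\le cn$, at least half of the agents can be split into two or more pieces of size between $x$ and $Cx$, with an average of at most $C\varphi(x)$ links leaving a piece.

*These properties suffice.* Let $s_\eta=\max\{1,n\eta^2/L\}$. For sets of size $x$, the denominator in (1) is at most $k\min\{1,x/s_\eta\}$. So (i) gives $\Gamma(h_0,\eta)\ge c\varphi(s_\eta)/\log n$.

Conversely, take $x=\lceil s_\eta\rceil$ agents from each piece in (ii). This family has mass at least $c$, denominator at least $ck$, and flow at most $Ck\varphi(s_\eta)$. Hence $\Gamma(h,\eta)\le C\varphi(s_\eta)$ for all $h$.

The same two bounds hold for $\Gamma_0$ with $s_\eta=\max\{1,n\eta\}$. For its upper bound, use the piece with the fewest outgoing links and any other piece. Finally, changing $\eta$ by a polylogarithmic factor changes $\varphi(s_\eta)$ by at most such a factor.

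*Proof of (ii).* Use arcs on the ring, subtrees on bounded-degree trees, nearly square rectangles on the torus, groups of leaves on the star, and arbitrary groups on expanders and complete graphs.

*Proof of (i) for trees and rings.* An even number of marked vertices in a tree can be paired by link-disjoint paths: take a pairing of least total length. Mark one agent in each of $2\lfloor k/2\rfloor$ sets. For the ring, use a spanning path.

*Proof of (i) for stars, expanders and complete graphs.* Pair up the sets and match their agents. This gives $\lfloor k/2\rfloor x$ disjoint pairs of agents. On the star, their paths are link-disjoint.

On an expander, including the complete graph, the random walk of length $t=O(\log n)$ ends at each vertex with probability at least $1/(2n)$. Send $d$ units from every agent along this walk. Each link carries at most $2t$. Joining walks at common endpoints routes $d/2$ units between each pair. Dividing by $2t$ gives (i).

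*Proof of (i) for the torus.* We use the quadtree of dyadic squares, as in [24]. Mark one uniform agent in each of $2\lfloor k/2\rfloor$ sets, and pair the marks by edge-disjoint quadtree paths. The quadtree edge above a square of side $b$ is used only if the square contains a mark. This has probability at most $\min\{1,b^2/x\}\le b/\sqrt x$.

Represent each square by an independent uniform agent in it. Replace each quadtree edge by a row-then-column path between the two representatives, inside the parent square. For a child square of side $b$, this path uses a given link with probability at most $1/b$.

A link lies in at most one parent square per level, so its expected load is at most $4/\sqrt x$ per level. The resulting paths have $O(\sqrt n)$ links. Averaging over the randomness and scaling by $\sqrt x/(4\log_2n)$ gives (i). ∎
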